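# A Diophantine obstruction to refining the limit law of the Kolmogorov statistic of independence

Claude

*Autonomous unpublished manuscript*

We determine how far the null limit law of the Kolmogorov statistic for independence of a continuous random variable and an event of probability $p$ can be refined. For rational $p$, the first Edgeworth correction and every fixed number of iterations of the parametric bootstrap leave an error of exact order $n^{-3/4}$. They leave an error $O(1/n)$ if and only if $\inf_{a/q}q^3|p-a/q|>0$.

*Keywords: empirical process of independence, Kolmogorov statistic, Edgeworth expansion, iterated bootstrap, Diophantine approximation, Koziol–Green model.*

## Introduction

This paper gives lower bounds for the accuracy of approximations to the law of an empirical process of independence. Let $(X_k,\delta_k)$, $k\ge1$, be independent identically distributed pairs. Here $X_k$ is real with a continuous distribution function, and $\delta_k$ is the indicator of an event of probability $p\in(0,1)$. We assume throughout the hypothesis $\mathcal H$ that $X_k$ and $\delta_k$ are independent. Put

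$$p_n=\frac1n\sum_{k=1}^n\delta_k,\qquad \Delta_n(t)=\frac{\sum_{k=1}^n(\delta_k-p_n)I(X_k\le t)}{\sqrt{np_n(1-p_n)}},\qquad \mathcal K_n=\sup_t|\Delta_n(t)|,$$

with $\mathcal K_n=0$ if $p_n\in\{0,1\}$. Abdushukurov and Kakadjanova [1] proved that such processes, indexed by classes of functions with a finite bracketing integral, converge to a Brownian bridge. For half-lines their Theorem 2.3 gives

$$P(\mathcal K_n\le x)\to K(x)=\sum_{j\in\mathbb Z}(-1)^je^{-2j^2x^2}=\prod_{j\ge1}\tanh(jx^2),\qquad x>0. \tag{1}$$

The law of $\mathcal K_n$ depends only on $n$ and $p$, and its limit is free of $p$. One would therefore expect an expansion in powers of $n^{-1/2}$, and a gain in order from each iteration of the bootstrap. Both expectations are false. We show that, for $p=a/q$ in lowest terms,

$$P(\mathcal K_n\le x)=K(x)+K'(x)\left\{\frac{\gamma(p)}{n^{1/2}}-\frac{\kappa_0}{(a(q-a)n)^{3/4}}\right\}+O\Big(\frac1n\Big),\qquad \kappa_0=\frac{\zeta(3/2)\Gamma(3/4)}{2^{1/4}\pi^2}, \tag{2}$$

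where $\gamma(p)\ge8^{-1/2}$. A term of order $n^{-3/4}$ survives any fixed number of iterations of the parametric bootstrap (Theorem 2.1). For general $p$, each rate beyond $n^{-3/4}$, down to $n^{-1}$, holds precisely under a Diophantine condition (Theorem 2.2). A non-smooth correction gives the rate $1/n$ for every $p$, and this order is sharp at rational $p$ (Theorem 2.3).

## 1. The Kolmogorov statistic of independence and its refinements

Let $S_k$ be the random walk from $0$ with steps $1-\theta$ and $-\theta$, taken with probabilities $\theta$ and $1-\theta$. Write $\sigma^2=\sigma^2(\theta)=\theta(1-\theta)$ and define

$$e_k(\theta)=\frac{E|S_k|}{\sigma}-\sqrt{\frac{2k}{\pi}},\qquad \gamma(\theta)=\gamma_*-\frac12\sum_{k\ge1}\frac{e_k(\theta)}k,\qquad \gamma_*=-\frac{\zeta(1/2)}{\sqrt{2\pi}}, \tag{3}$$

with $\gamma(0)=\gamma(1)=0$. The first refinement of (1) is the Edgeworth correction, whose error is

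$$\mathcal E_{0,n}(x,p)=P_p(\mathcal K_n\le x)-K(x)-n^{-1/2}K'(x)\gamma(p).$$

The second is the iterated parametric bootstrap, in the prepivoting form of Beran [2]:

$$U_0=K(\mathcal K_n),\qquad F_r(u,p)=P_p(U_r\le u),\qquad U_{r+1}=F_r(U_r,p_n).$$

Thus each resample consists of indicators with the estimated probability and of independent continuous observations. The error after $r\ge1$ iterations is

$$\mathcal E_{r,n}(x,p)=P_p(U_r\le K(x))-K(x).$$

Given $p_n$, the statistic $\mathcal K_n$ is Smirnov's two-sample statistic, and the closest earlier work concerns two samples of fixed sizes. Gnedenko and Korolyuk [3] found its law for equal sizes, and Borovkov [4] studied asymptotic expansions. Hodges [5] observed its erratic dependence on the sizes. Wei and Dudley [6] read his argument as suggesting that no expansion improves on the order $n^{-1/2}$. Our Lemma 2.2 is an expansion of this classical kind. It is only a tool here, and we prove it because we need a remainder that can be averaged over the sizes. We have not found (2), the bootstrap lower bound or the Diophantine criterion in the literature.

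Several ideas are borrowed. Shifting a boundary by the mean overshoot is Siegmund's corrected diffusion approximation [7]; see [8] for Smirnov's statistic. Series such as (3) for ladder moments appear in Lai [9]. Jaffard [10] related the regularity of series of fractional parts to Diophantine approximation. Jiao and Han [11] studied bootstrap bias correction through iterated Bernstein operators.

All $O$-estimates are uniform when $p,\theta$ range over compact subsets of $(0,1)$ and $x$ over compact subsets of $(0,\infty)$, except in statements about a fixed $p$. They may depend on $r$. The variable $Z$ is standard normal with density $\varphi$. The product in (1) shows that $K'>0$.

We use the following known facts.

**(A)** Consider a centred walk with step variance $\sigma^2$ and $P(S_k=0)=0$ for $k\ge1$. Let $Y_+,Y_->0$ be the sizes of its first ascending and descending ladder heights. Then [12, Ch. XII, XVIII]

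$$EY_+\,EY_-=\frac{\sigma^2}2,\qquad 1-Ee^{-\lambda Y_\pm}=\exp\Big(-\sum_{k\ge1}\frac1kE[e^{-\lambda|S_k|};\pm S_k>0]\Big),\quad\lambda>0.$$

The expected occupation measure of $-S_k$ before the first ascending ladder epoch is the renewal measure of $Y_-$. For standard normal steps, $EY_\pm^2/(2EY_\pm)=\gamma_*$ [13].

**(B)** The two-point walk can be coupled with $Z$ so that $E|S_n-\sigma\sqrt nZ|$ is bounded by an absolute constant [14].

**(C)** For $y\in\mathbb Z-k\theta$, $v=y/(\sigma\sqrt k)$ and $c_\theta=(1-2\theta)/(6\sigma)$,

$$P(S_k=y)=\frac{\varphi(v)-c_\theta k^{-1/2}\varphi'''(v)}{\sigma\sqrt k}+O\big((\sqrt k+|y|)^{-3}\big).$$

This follows from Stirling's formula for $|v|\le k^{1/7}$ and from Hoeffding's inequality otherwise.

**(D)** (Denjoy–Koksma.) Let $a/q$ be reduced, $|\theta-a/q|\le q^{-2}$, and let $f$ be 1-periodic with mean zero. Then $|\sum_{i=0}^{q-1}f(y\pm i\theta)|\le C\operatorname{Var}f$, where $\operatorname{Var}$ is the variation over a period. Indeed, the arguments lie within $1/q$ of $q$ equally spaced points.

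Fractions $a/q$ are always reduced. A *block* is the set of fractions with $M\le q<2M$, where $M=1,2,4,\dots$. Fractions in one block are more than $(4M^2)^{-1}$ apart. Hence the set

$$\mathcal C(p)=\{a/q:\ |p-a/q|<1/(2q^2)\}$$

has at most four members in each block. Finally, put

$$\psi_r(v)=\sum_{j=0}^r(-1)^j\binom rj\Big(E|v+\sqrt{j+1}\,Z|^{1/2}-|v|^{1/2}\Big).$$

This function is even and continuous. Taylor's formula on $\{\sqrt{r+1}\,|Z|\le|v|/2\}$ gives

$$|\psi_r(v)|\le C_r(1+|v|)^{-3/2}. \tag{4}$$

Also $\psi_r(0)=d_rE|Z|^{1/2}$, where $d_0=1$ and, for $r\ge1$,

$$d_r=\sum_{j=0}^r(-1)^j\binom rj(j+1)^{1/4}=-\frac1{4\Gamma(3/4)}\int_0^\infty e^{-t}(1-e^{-t})^rt^{-5/4}dt<0. \tag{5}$$

## 2. Asymptotic results

We first identify $\sigma\gamma$ as a mean overshoot. Put $\theta_+=1-\theta$ and $\theta_-=\theta$. For $0\le u<1$, let $V_\pm(u)$ be the mean of $|S_k|$ at the first $k$ with $\pm S_k>u$. These functions are nondecreasing and at most $2$. Hence

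$$w_\pm(u)=2\theta_\pm^{-1}V_\mp(u)I(u<\theta_\pm)$$

have supremum and variation $O(1)$.

**Lemma 2.1.** *We have $e_k=O(k^{-1/2})$, $\ 8^{-1/2}\le\gamma\le1/\sigma$ on $(0,1)$, and*

$$\int_0^1w_\pm(u)\,du=1,\qquad \frac12\sum_\pm\int_0^1(\theta_\pm-u)w_\pm(u)\,du=\sigma\gamma(\theta). \tag{6}$$

**Proof.** Let $\chi$ be the characteristic function of a step. Near zero, $\log\chi(t)$ has real part $-\sigma^2t^2/2+O(t^4)$ and imaginary part $O(|t|^3)$. So in a neighbourhood of zero

$$|\operatorname{Re}\chi^k-e^{-k\sigma^2t^2/2}|\le C(kt^4+k^2t^6)e^{-ckt^2}.$$

Elsewhere we use $|\chi|^2=1-4\sigma^2\sin^2(t/2)$. Together these give $\int|\operatorname{Re}\chi^k-e^{-k\sigma^2t^2/2}|\,t^{-2}dt=O(k^{-1/2})$. Therefore, uniformly in $\lambda>0$,

$$\frac{Ee^{-\lambda|S_k|}-Ee^{-\lambda\sigma\sqrt k|Z|}}{\lambda}=\frac1\pi\int_{\mathbb R}\frac{\operatorname{Re}\chi^k-e^{-k\sigma^2t^2/2}}{\lambda^2+t^2}\,dt=O(k^{-1/2}). \tag{7}$$

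The left side tends to $-\sigma e_k$ as $\lambda\downarrow0$. This bounds $e_k$ and shows that $\gamma$ is continuous on $(0,1)$.

Let $\theta$ be irrational, so that (A) applies, and let $\mathcal U$ be the renewal measure of $Y_-$. Wald's identity and (A) give

$$V_-(u)=EY_-\cdot\mathcal U[0,u],\qquad EY_+^i=\theta\int_{[0,\theta_+)}(\theta_+-u)^i\,\mathcal U(du).$$

By Fubini's theorem, $\int(\theta_+-u)^{i-1}w_+\,du=EY_+^i/(iEY_+)$ for $i=1,2$, and similarly for $w_-$. This proves the first identity in (6). It also shows that the left side of the second is $\rho=\sum_\pm EY_\pm^2/(4EY_\pm)$. By (A),

$$\sum_k k^{-1}Ee^{-\lambda|S_k|}=-\log(\lambda^2\sigma^2/2)+2\lambda\rho+o(\lambda).$$

Subtract the same formula for normal steps of variance $\sigma^2$ and divide by $\lambda$. Dominated convergence, justified by (7), yields $2(\rho-\sigma\gamma_*)=-\sigma\sum e_k/k$. Thus $\rho=\sigma\gamma$. Moreover, $1\ge\rho\ge(EY_++EY_-)/4\ge\sigma/\sqrt8$.

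To pass to rational $\theta$, construct the walks for all parameters from one sequence of uniform variables. If $u\notin\mathbb Z+\theta\mathbb Z$, the first passage position is almost surely continuous in the parameter at $\theta$. By bounded convergence, the integrals in (6) are continuous in $\theta$. $\square$

For $\theta=m/n$, let $D_n(\theta)$ be the minimum of $1/q+q^2/n^2$ over the denominators $q$ of the continued fraction convergents of $\theta$. Note that $1/n\le D_n\le2$.

**Lemma 2.2.** *For $\theta=m/n$,*

$$P(\mathcal K_n\le x\mid p_n=\theta)=K(x)+n^{-1/2}K'(x)\gamma(\theta)+O\big(n^{-1}+n^{-1/2}D_n(\theta)\big).$$

**Proof.** Put $b=x\sigma\sqrt n$ and $\tau=\min\{k:|S_k|>b\}$. List the indicators in increasing order of the $X_k$. Given $p_n=\theta$, all their arrangements are equally likely. So the required probability is $P(\tau>n,S_n=0)/P(S_n=0)$.

*Step 1: the method of images.* Let $L=\lceil2b\rceil$, $\eta=L/2-b\in[0,\frac12)$ and $\ell=x+\eta/(\sigma\sqrt n)$. Define

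$$h(k,y)=\sum_{j\in\mathbb Z}(-1)^jP(S_k=y+jL),\qquad \Theta(t,z)=\sum_{j\in\mathbb Z}\frac{(-1)^j}{\sqrt t}\,\varphi\Big(\frac{z+2j\ell}{\sqrt t}\Big),$$

with $h(k,\cdot)=0$ for $k<0$. The function $\Theta$ is even in $z$ and vanishes at $z=\pm\ell$, and $\sqrt{2\pi}\,\Theta(1,0)=K(\ell)$. For $|z-\ell|\le\ell/2$ and $0<t\le1$, each of its derivatives is bounded and tends to zero as $t\downarrow0$. Hence

$$g(t)=-\Theta_z(t,\ell),\qquad g_1(t)=-\sigma c_\theta\,t\,\Theta_{zzz}(t,\ell)$$

extend smoothly by zero to $t\le0$.

Let $y=\pm(b+\xi)\in\mathbb Z-k\theta$ with $|\xi|\le1$ and $1\le k\le n$. Since $|y+jL|\ge c(1+|j|)\sqrt n$, summing (C) gives

$$h(k,y)=\frac{\Theta(t,z)-c_\theta n^{-1/2}t\,\Theta_{zzz}(t,z)}{\sigma\sqrt n}+O(n^{-3/2}),\qquad t=\frac kn,\quad z=\frac y{\sigma\sqrt n}.$$

Expanding at $z=\pm\ell$, we obtain

$$h(k,\pm(b+\xi))=\frac{(\eta-\xi)g(k/n)\pm g_1(k/n)}{\sigma^2n}+O(n^{-3/2}). \tag{8}$$

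This holds trivially for $k\le0$ as well. Since $\Theta_{zzz}(1,0)=\varphi'''(0)=0$, (C) also gives

$$P(S_n=0)=\frac{1+O(1/n)}{\sigma\sqrt{2\pi n}},\qquad \frac{h(n,0)}{P(S_n=0)}=K(\ell)+O(1/n). \tag{9}$$

For $y\in\mathbb Z-k\theta$ with $|y|\le b$, let $T=\min\{j:|y-S_j|>b\}$. The sequence $h(k-j,y-S_j)$, $0\le j\le k$, is a martingale. On $\{T>k\}$ its last term is $I(S_k=y)$. Optional stopping and reversal of the first $k$ steps give

$$P(\tau>k,S_k=y)=P(T>k,S_k=y)=h(k,y)-Eh(k-T,y-S_T). \tag{10}$$

*Step 2: the exit law.* Let $0\le k<n$, and let $u_k^\pm=\{b\pm k\theta\}$ be the fractional parts. An upward exit at time $k+1$ is possible only from $y=b-u$ with $u=u_k^+<\theta_+$. Its overshoot is then $\theta_+-u$.

For this $y$, the time $T$ is the first time that $S_j$ leaves $[-u,2b-u]$. From $ES_T=0$, the far end is crossed with probability $O(n^{-1/2})$. Then $\sigma^2ET=ES_T^2=O(\sqrt n)$.

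By (8), the event that the far end is crossed contributes $O(n^{-3/2})$ to (10). When the near end is crossed, (8) gives

$$h(k,y)-h(k-T,y-S_T)=\frac{-S_T\,g(k/n)}{\sigma^2n}+O(n^{-3/2}+Tn^{-2}).$$

The expectation of $-S_T$ on this event is $V_-(u)+O(n^{-1/2})$. We multiply by the probability $\theta$ of an upward step, and argue in the same way at the lower boundary. This gives

$$P(\tau=k+1,\ \pm S_\tau>0)=\frac{g(k/n)\,w_\pm(u_k^\pm)}{2n}+O(n^{-3/2}). \tag{11}$$

*Step 3: summation.* Apply (10) with $k=n$ and $y=0$, so that $T=\tau$. By (8), (9) and (11), the required probability is

$$K(\ell)+\frac{\sqrt{2\pi}}{\sigma\sqrt n}\,J+O(1/n), \tag{12}$$

where

$$J=\frac1{2n}\sum_\pm\sum_{k=0}^{n-1}g\big(\tfrac kn\big)w_\pm(u_k^\pm)\Big[(\theta_\pm-u_k^\pm-\eta)\,g\big(1-\tfrac kn\big)\pm g_1\big(1-\tfrac kn\big)\Big].$$

Let $G\in C^2(\mathbb R)$ be supported in $[0,1]$, and let $f$ be 1-periodic of bounded variation. We claim that

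$$\frac1n\sum_kG(k/n)f(b\pm k\theta)=\int G\int_0^1f+O(D_n(\theta)). \tag{13}$$

For constant $f$ this is a Riemann sum, so we may assume $\int_0^1 f=0$. Let $q$ be the denominator of a convergent. Replacing $G(k/n)$ by $q^{-2}\sum_{0\le i,i'<q}G((k+i-i')/n)$ costs $O(q^2/n^2)$. After a shift of the index the averaging falls on $f$, and (D) bounds the result by $O(1/q)$. This proves (13).

Apply (13) with $G(t)=g(t)g(1-t)$ and with $G(t)=g(t)g_1(1-t)$. By (6), the terms containing $g_1$ cancel, and

$$J=(\sigma\gamma(\theta)-\eta)\,(g*g)(1)+O(D_n(\theta)).$$

At the point $\lambda^2/2$, the Laplace transforms in $t$ of $g$ and of $\Theta(\cdot,0)$ are $1/\cosh(\lambda\ell)$ and $\lambda^{-1}\tanh(\lambda\ell)$. Hence $g*g=\partial_\ell\Theta(\cdot,0)$, so that $\sqrt{2\pi}\,(g*g)(1)=K'(\ell)$. Substitute this in (12) and expand at $x$. The terms containing $\eta$ cancel, and the lemma follows. $\square$

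The quantity $D_n(\theta)$ is large near fractions with small denominators. The next lemma shows that the fluctuations of $p_n$ make it small on average, whatever the arithmetic of $p$.

**Lemma 2.3.** $E_pD_n(p_n)=O(n^{-1/2})$.

**Proof.** Let $a/q$ be the last convergent of $m/n$ with $q\le\sqrt n$. Then $D_n(m/n)\le2/q$. If $a/q\ne m/n$, the next denominator $q'$ exceeds $\sqrt n$ and satisfies $|qm-an|\le n/q'$. So in all cases

$$|m/n-a/q|\le n^{-1/2},\qquad D_n(m/n)\le n^{-1/2}+\min\{2/q,\ (qm-an)^{-2}\}.$$

For a fixed fraction $a/q$, the sum of this minimum over all integers $m$ is $O(1/q)$. For those $m$ that lead to $a/q$, (C) gives $P(np_n=m)\le Cn^{-1/2}(1+\sqrt n|p-a/q|)^{-3}$. Hence

$$ED_n(p_n)\le n^{-1/2}+Cn^{-1/2}\sum_{a/q:\ q\le\sqrt n}q^{-1}(1+\sqrt n|p-a/q|)^{-3}.$$

By the spacing of the fractions, block $M$ contributes $O(M^{-1}+M/\sqrt n)$ to the last sum. The total over $M\le\sqrt n$ is bounded. $\square$

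We can now express all the errors through the Bernstein operator $B_nf(p)=E_pf(p_n)$.

**Lemma 2.4.** *For every fixed $r\ge0$,*

$$\mathcal E_{r,n}(x,p)=\frac{K'(x)}{\sqrt n}\sum_{j=0}^r(-1)^j\binom rj\big(B_n^{j+1}\gamma(p)-\gamma(p)\big)+O(1/n).$$

**Proof.** Call a sequence of functions $f_n$ admissible if it is $O(1)$ on compact subsets of $(0,1)$ and $O(\sqrt n)$ on the whole grid $\{m/n\}$. By Lemma 2.1, $\gamma$ is admissible. Since $p_n$ leaves a fixed neighbourhood of $p$ with exponentially small probability, $B_n$ preserves admissibility. For the same reason, Lemmas 2.2 and 2.3 give, for admissible $f_n$,

$$P_p\big(\mathcal K_n+n^{-1/2}f_n(p_n)\le x\big)=K(x)+n^{-1/2}K'(x)\,B_n(\gamma-f_n)(p)+O(1/n). \tag{14}$$

Put $\gamma_r=(1-B_n)^r\gamma$. We have $U_r=\phi_r(\mathcal K_n,p_n)$, where $\phi_0(y,\theta)=K(y)$ and $\phi_{r+1}(y,\theta)=F_r(\phi_r(y,\theta),\theta)$. Each $\phi_r$ is nondecreasing in $y$. We prove by induction that

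$$\phi_r(y,\theta)=K(y)+n^{-1/2}K'(y)(\gamma-\gamma_r)(\theta)+O(1/n), \tag{15}$$

$$F_r(K(x),p)=K(x)+n^{-1/2}K'(x)B_n\gamma_r(p)+O(1/n). \tag{16}$$

For $r=0$, (15) is trivial. Suppose (15) holds for $r$, and restrict $p_n$ to a compact neighbourhood of $p$ in $(0,1)$. Since $\phi_r$ is monotone and $K'>0$, the event $\{U_r\le K(x)\}$ lies between the two events

$$\{\mathcal K_n+n^{-1/2}(\gamma-\gamma_r)(p_n)\le x\mp C/n\}$$

for a suitable $C$. So (14) gives (16). Substituting (15) in (16) and using $\gamma_{r+1}=\gamma_r-B_n\gamma_r$ gives (15) for $r+1$.

The lemma follows from (16) and the binomial formula. $\square$

Everything now depends on the regularity of $\gamma$. Put

$$A(y)=\{y\}^2-\{y\}+\frac16=\frac1{\pi^2}\sum_{l\ge1}\frac{\cos2\pi ly}{l^2},\qquad W(\theta)=\sum_{k\ge1}\frac{A(k\theta)}{k^{3/2}}.$$

Since $A$ is bounded and Lipschitz, $W$ is bounded and Hölder continuous of order $1/2$ on $\mathbb R$.

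**Lemma 2.5.** *The function $\gamma-W/(2\sqrt{2\pi}\,\sigma^2)$ is locally Lipschitz on $(0,1)$.*

**Proof.** De Moivre's formula [15] states that

$$E|S_k|=2i\binom ki\theta^i(1-\theta)^{k-i+1},\qquad i=\lfloor k\theta\rfloor+1.$$

For $k\theta\notin\mathbb Z$, the logarithmic derivative of $E|S_k|/\sigma$ is therefore $(\frac12-\{k\theta\})/\sigma^2$. That is,

$$e_k'=\sigma^{-2}\big(\sqrt{2k/\pi}+e_k\big)\big(\tfrac12-\{k\theta\}\big).$$

The function $e_k+A(k\theta)/(\sigma^2\sqrt{2\pi k})$ is continuous. In its derivative the terms of order $\sqrt k$ cancel, and what remains is $O(k^{-1/2})$ by Lemma 2.1. Divide by $k$ and sum. $\square$

**Lemma 2.6.** *Uniformly in $p$ and $0<s\le1$,*

$$EW(p+sZ)-W(p)=-\frac{2\zeta(3/2)}{\pi}\,s^{1/2}\sum_{a/q\in\mathcal C(p)}q^{-3/2}\,\psi_0\Big(\frac{p-a/q}{s}\Big)+O(s).$$

**Proof.** Let $\omega(t)=|t|^{-3/2}(1-e^{-2\pi^2t^2})$, with $\omega(0)=0$. By the Fourier series of $A$, the left side equals

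$$-\frac1{2\pi^2}\sum_{l\le1/s}l^{-2}(ls)^{3/2}\sum_{k\in\mathbb Z}\omega(kls)\cos(2\pi klp)+O(s),$$

because the terms with $l>1/s$ total $O(s)$.

We have $\int_{\mathbb R}|t|^{-3/2}(1-\cos2\pi tv)\,dt=4\pi|v|^{1/2}$ and $E\cos2\pi t(v+Z)=e^{-2\pi^2t^2}\cos2\pi tv$. So the Fourier transform of $\omega$ is $4\pi\psi_0$. Both functions are continuous and $O((1+|\cdot|)^{-3/2})$. Poisson summation in $k$ therefore applies and gives

$$-\frac2\pi s^{1/2}\,\Sigma+O(s),\qquad \Sigma=\sum_{l\le1/s}l^{-3/2}\sum_{j\in\mathbb Z}\psi_0\Big(\frac{p-j/l}s\Big).$$

Group the terms of $\Sigma$ by the reduced fraction $j/l=a/q$. This fraction has weight

$$q^{-3/2}\sum_{i\le1/(qs)}i^{-3/2}=\zeta(3/2)q^{-3/2}+O(s^{1/2}/q).$$

Over $\mathcal C(p)$, the errors in the weights sum to $O(s^{1/2})$.

The fractions of block $M$ that are not in $\mathcal C(p)$ are at least $(8M^2)^{-1}$ away from $p$ and from each other. By (4), they contribute at most

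$$CM^{-3/2}\sum_{i\ge1}\Big(1+\frac{i}{8M^2s}\Big)^{-3/2}\le C'M^{1/2}s.$$

Only blocks with $M\le1/s$ occur, so these contributions also sum to $O(s^{1/2})$. $\square$

We come to the main expansion.

**Theorem 2.1.** *Let $r\ge0$ be fixed and $\sigma=\sigma(p)$. Locally uniformly in $p\in(0,1)$ and $x>0$,*

$$\mathcal E_{r,n}(x,p)=-\frac{\zeta(3/2)}{\pi\sqrt{2\pi}}\,\frac{K'(x)}{n^{3/4}}\sum_{a/q\in\mathcal C(p)}(\sigma q)^{-3/2}\,\psi_r\Big(\frac{\sqrt n\,(p-a/q)}{\sigma}\Big)+O\Big(\frac1n\Big). \tag{17}$$

*In particular, $\mathcal E_{r,n}=O(n^{-3/4})$. For fixed rational $p=a/q$,*

$$\mathcal E_{r,n}(x,p)=-\frac{\kappa_0\,d_r\,K'(x)}{(a(q-a)n)^{3/4}}+O\Big(\frac1n\Big),\qquad d_r\ne0. \tag{18}$$

**Proof.** Let $p^{(0)}=p$. Given the past, let $np^{(j+1)}$ be binomial with parameters $n$ and $p^{(j)}$. Then $B_n^j\gamma(p)=E\gamma(p^{(j)})$. For fixed $j$ we have $E|p^{(j)}-p|=O(n^{-1/2})$, and deviations of fixed size have exponentially small probability. By Lemma 2.5,

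$$B_n^j\gamma(p)-\gamma(p)=\frac{EW(p^{(j)})-W(p)}{2\sqrt{2\pi}\,\sigma^2}+O(n^{-1/2}).$$

Apply (B) conditionally at each step, and use $|\sigma(\theta)-\sigma(p)|\le|\theta-p|/\sigma(p)$. This yields independent standard normal variables $Z_1,\dots,Z_j$ with

$$E\big|p^{(j)}-p-\sigma n^{-1/2}(Z_1+\dots+Z_j)\big|=O(1/n).$$

The Hölder continuity of $W$ and Jensen's inequality give

$$EW(p^{(j)})=EW\big(p+\sigma\sqrt{j/n}\,Z\big)+O(n^{-1/2}).$$

Use Lemma 2.6 with $s=\sigma\sqrt{j/n}$ and substitute in Lemma 2.4. This proves (17). The sum in (17) is bounded, because $\mathcal C(p)$ has at most four members in each block.

Let $p=a/q$. Then $p\in\mathcal C(p)$, and every other member has denominator less than $q/2$. These finitely many other members contribute $O(n^{-3/2})$ to (17), by (4). Since $\sigma q=\sqrt{a(q-a)}$ and $E|Z|^{1/2}=2^{1/4}\Gamma(3/4)/\sqrt\pi$, we obtain (18). The coefficient $d_r$ is nonzero by (5). $\square$

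**Remark.** The case $r=0$ of (18) is (2). Since $\gamma\ge8^{-1/2}$, the rate in (1) is exactly $n^{-1/2}$ for every $p$ and $x$. A Poisson sample size, which [1, Theorem 2.4] allows, does not remove the term $n^{-3/4}$. Indeed, let $N_n$ be Poisson with mean $n$ and independent of the observations. Then $E[N_n^{-c};N_n\ge n/2]=n^{-c}(1+O(1/n))$, so (2) holds unchanged for $\mathcal K_{N_n}$.

Next we determine when the order $n^{-3/4}$ can be improved.

**Theorem 2.2.** *Fix $p\in(0,1)$, $x>0$, $r\ge0$ and a real number $\nu\ge3$. Then*

$$\mathcal E_{r,n}(x,p)=O\big(n^{-\frac34(1+1/\nu)}\big)\quad\Longleftrightarrow\quad\inf_{a/q}\,q^\nu|p-a/q|>0.$$

*In particular, $\mathcal E_{r,n}(x,p)=O(1/n)$ if and only if $\inf q^3|p-a/q|>0$.*

**Proof.** Since $\nu\ge3$, the remainder in (17) is within the stated bound. So the question is whether the sum in (17), which we denote by $\Sigma_n$, is $O(n^{-3/(4\nu)})$.

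Suppose that the infimum is positive. Summing (4) over the blocks gives

$$|\Sigma_n|\le C\sum_{M=1,2,4,\dots}M^{-3/2}\min\{1,(M^\nu n^{-1/2})^{3/2}\}=O(n^{-3/(4\nu)}).$$

Suppose that the infimum is zero. For rational $p$ the bound fails by (18). For irrational $p$, take fractions $a/q$ with $q\to\infty$ and $q^\nu\varepsilon\to0$, where $\varepsilon=|p-a/q|$. Eventually $\varepsilon\le q^{-3}$ and $a/q\in\mathcal C(p)$. Choose $v_0>0$ such that $|\psi_r|\ge|\psi_r(0)|/2>0$ on $[-v_0,v_0]$, and put

$$n=\lfloor(v_0\sigma/\varepsilon)^2\rfloor.$$

The term of $\Sigma_n$ indexed by $a/q$ then has modulus at least $cq^{-3/2}$.

The other terms cannot cancel it. If $a'/q'\ne a/q$ and $q'\le q^{3/2}$, then $|p-a'/q'|\ge1/(2qq')$ for large $q$. By (4), such a term is $O((\varepsilon q)^{3/2})=O(q^{-3})$, and there are $O(\log q)$ of them. The terms with $q'>q^{3/2}$ total $O(q^{-9/4})$. So along these $n$,

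$$n^{3/(4\nu)}|\Sigma_n|\ge c'\varepsilon^{-3/(2\nu)}q^{-3/2}=c'(q^\nu\varepsilon)^{-3/(2\nu)}\to\infty.\qquad\square$$

**Remark.** If $p$ is irrational with irrationality exponent $\mu\in(3,\infty]$, Theorem 2.2 gives

$$\limsup_{n\to\infty}\frac{\log|\mathcal E_{r,n}(x,p)|}{\log n}=-\frac34\Big(1+\frac1\mu\Big)\qquad\text{for every }r.$$

Thus every exponent strictly between $3/4$ and $1$ occurs, and iteration does not change it. The set of $p$ at which the rate $1/n$ fails is a dense $G_\delta$. By the theorems of Jarník–Besicovitch and Roth [16], it has Hausdorff dimension $2/3$ and contains no algebraic irrational.

Finally, we consider corrections computed directly from $p_n$.

**Theorem 2.3.**

*(a) Locally uniformly in $p\in(0,1)$ and $x>0$,*

$$P_p\big(\mathcal K_n+n^{-1/2}\gamma(p_n)\le x\big)=K(x)+O(1/n).$$

*(b) Replace $\gamma$ in (a) by a function $f$ that is locally Hölder of some order greater than $1/2$ on $(0,1)$. Then the error has exact order $n^{-1/2}$ for every $x>0$ and every $p$ in a dense open subset of $(0,1)$.*

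*(c) Let $p=a/q$ and $0<x_1<x_2$. Let $f_n$ be arbitrary real functions with $f_n(p)\to0$. There is $c>0$ such that, for all large multiples $n$ of $q$,*

$$\sup_{x_1\le x\le x_2}\big|P_p(\mathcal K_n+f_n(p_n)\le x)-K(x)\big|\ge c/n.$$

**Proof.** Part (a) is (14) with $f_n=\gamma$.

For (b), the values of $f$ outside a neighbourhood of $p$ have an exponentially small effect. So by (14) the error is $n^{-1/2}\big(K'(x)(\gamma-f)(p)+o(1)\big)$. The set $\{f\ne\gamma\}$ is open. If it were not dense, then $f=\gamma$ near some rational $p$. This would give $B_n\gamma(p)-\gamma(p)=o(n^{-1/4})$, contradicting Lemma 2.4 and (18) for $r=0$.

For (c), the event $\{p_n=p\}$ has probability at least $c_1n^{-1/2}$. On this event $\mathcal K_n$ takes values in $(q\sigma\sqrt n)^{-1}\mathbb Z$, and its conditional distribution function tends to $K$ by Lemma 2.2. So its conditional law has an atom of mass at least $c_2n^{-1/2}$ in the middle third of $[x_1,x_2]$. For large $n$, the distribution function of $\mathcal K_n+f_n(p_n)$ then jumps by at least $c_1c_2/n$ inside $(x_1,x_2)$, whereas $K$ is continuous. $\square$

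## 3. Application to the Koziol–Green model of random censoring

Let $X_k=\min(T_k,C_k)$ and $\delta_k=I(T_k\le C_k)$. The lifetimes $T_k$ and the censoring times $C_k$ are independent, with continuous distribution functions $F$ and $G$. In the Koziol–Green model $1-G=(1-F)^\beta$ for some $\beta>0$. This is equivalent to $\mathcal H$, with $p=1/(1+\beta)$ (see [17]), and $\Delta_n$ is the process considered for testing the model in [1, Section 3].

Fix a level $\alpha\in(0,1)$ and let $K(x_\alpha)=1-\alpha$. By Theorem 2.1, the test that rejects when $\mathcal K_n>x_\alpha$ has null rejection probability

$$\alpha-K'(x_\alpha)\gamma(p)n^{-1/2}+O(n^{-3/4}).$$

It is therefore conservative for every fixed $\beta$ and all large $n$.

In the simplest case $F=G$ we have $p=1/2$. Then $w_\pm=2$ on $[0,1/2)$, and (6) gives $\gamma(1/2)=1/2$. Hence

$$P(\mathcal K_n>x_\alpha)=\alpha-K'(x_\alpha)\Big(\frac1{2n^{1/2}}-\frac{\kappa_0}{n^{3/4}}\Big)+O\Big(\frac1n\Big),\qquad\kappa_0\approx0.273.$$

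If $\beta=i/j$ in lowest terms, the test calibrated by $r\ge1$ bootstrap iterations satisfies

$$P(U_r>1-\alpha)=\alpha-\frac{\kappa_0|d_r|K'(x_\alpha)}{(ijn)^{3/4}}+O\Big(\frac1n\Big),\qquad |d_1|\approx0.189,\quad|d_2|\approx0.062.$$

Iteration lowers the constant but not the order. For $\beta=\sqrt2$, by contrast, a single bootstrap already has error $O(1/n)$.

The test that rejects when $\mathcal K_n+n^{-1/2}\gamma(p_n)>x_\alpha$ has error $O(1/n)$ for every $\beta$. The lower bounds above concern the approximations defined in Section 1 and Theorem 2.3. They do not apply to the randomized permutation test, which is exact.
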